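# Nonparametric Latent Trees with Hidden Diffusions: Inference, Identification, and Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latent trees are commonly learned from an additive distance between the observed variables. However, the known distances need hidden variables that are discrete or obey a finite dimensional linear model. In this paper the hidden variables are continuous, and each edge carries its own unknown reflecting diffusion on an interval, with smooth coefficients and standard boundary conditions. We prove that the kernel pseudo-determinant distance built from $k$ singular values, divided by $k^3/3$, converges to an explicit tree metric when the leaves are observed exactly. More generally, suppose the $k\times k$ minors of the edge kernels are proportional to Vandermonde products up to a factor $e^{o(k^2)}$. Under uniform regularity bounds, one fixed $k$ then recovers every binary tree with $p$ leaves from $\mathrm{poly}(p)$ samples, and from $O(\log p)$ samples at bounded depth. A factor $e^{O(k^2)}$ is not enough. For the diffusion model we also obtain an observable representation with uniformly small relative error, and we identify the hidden variables when the diffusion coefficients meeting at each node are proportional. The limiting tree metric extends to gradient diffusions on a fixed closed manifold of any dimension.

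## 1 Introduction

A latent tree explains the dependence among many observed variables through hidden variables placed at the internal nodes of a tree. In many applications the hidden quantities are continuous. Examples are the trait of an ancestral species, the state of a progenitor cell, and an ability measured by tests. The mechanism that changes such a quantity is seldom known, and it may differ from one edge to the next. We study three questions in this setting:

- Can the tree be recovered, and from how many samples?
- Are the hidden variables and their transition laws identified?
- Can inference be carried out with finitely many observable parameters?

For hidden variables with finitely many states, these questions are well understood. The log-determinant of a pairwise probability table gives an additive distance (Steel, 1994), and triples determine the parameters (Chang, 1996). The model can be learned from polynomially many samples (Erdős et al., 1999; Mossel and Roch, 2006). The distance extends to Gaussian trees (Choi et al., 2011) and to hidden vectors with linear conditional means (Anandkumar et al., 2011).

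Song, Liu, Parikh and Xing (2014) made the *observed* variables nonparametric. They replaced the determinant by the product of the top $k$ singular values of a kernel covariance operator, and we write $d_k$ for the resulting distance. Their proof of additivity needs hidden variables with exactly $k$ states. With continuous hidden variables the operators have infinite rank, and truncated products of singular values are not multiplicative. Their simulations with continuous hidden variables nevertheless gave good results.

Work on nonlinear continuous hidden variables has taken other routes. Kong et al. (2023) and Prashant et al. (2025) assume that the hidden variables, or statistics playing their role, are functions of the observed ones. Li et al. (2026) assume conditional scores that are affine in the hidden variable. Hu and Schennach (2008) study three measurements through an operator diagonalization involving unbounded inverses, which we do not use. To our knowledge, no additive distance or polynomial sample bound has been published for trees with unknown, edge-specific diffusions.

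In this paper we provide both. Let edge $e$ carry a diffusion $dZ=b_e(t,Z)\,dt+a_e(t,Z)\,dW$, reflected in $[0,1]$ and run for time $T_e$, under the regularity conditions of Example 1 below. For exactly observed leaves $s,t$ and the Gaussian kernel, we prove

$$
\lim_{k\to\infty}\frac{3\,d_k(s,t)}{k^3}=\sum_{e\in \mathrm{Path}(s,t)}\tau_e,
\qquad
\tau_e=\frac{\pi^2}{2}\int_0^{T_e}\Big(\int_0^1\frac{dz}{a_e(t',z)}\Big)^{-2}dt'. \tag{1}
$$

The drifts do not appear in the limit. The edge operators need not commute or share a stationary law. Formula (1) is thus a diffusion counterpart of the log-determinant formula for the general Markov model.

For structure learning one need not pass to the limit. A value of $k$ that does not depend on the size of the tree resolves every quartet. This gives the same form of dependence on $p$ as the short quartet method for finite state spaces. The argument uses a condition on minors that also covers a semiparametric exponential family and allows unknown totally positive measurement noise.

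The rest of the paper is organized as follows. Section 2 defines the model and Section 3 outlines the technique. Section 4 proves two lemmas on minors. Sections 5 and 6 treat inference and identification on a known tree. Section 7 contains the main results, on the tree metric and structure learning. Appendix A verifies our assumptions for the examples.

## 2 Latent Trees with Continuous Hidden Variables

Let $\mathcal T$ be a tree with $p\ge4$ leaves in which every internal node has three neighbors. Deleting an internal node leaves three *branches*.

For a kernel $r$ and increasing $k$-tuples $x,y$, write $r^{[k]}(x,y)=\det[r(x_i,y_j)]$. The kernel is *strictly totally positive* (STP) if all these minors are positive (Karlin, 1968). Integrals over $k$-tuples run over increasing tuples unless stated otherwise. We use Andréief's identity

$$
\det\Big[\int F_iG_j\,d\mu\Big]=\int\det[F_i(z_j)]\,\det[G_i(z_j)]\,d\mu^k(z). \tag{2}
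$$

It shows that the minors of a composition of kernels are the composition of their minors. In particular, compositions of STP kernels are STP.

**(A1)** Each node $v$ carries a variable $Z_v$ whose law $\mu_v$ has a compact interval $I_v$ as its support. The joint density with respect to $\bigotimes_v\mu_v$ is $\prod_{e=uv}r_e(z_u,z_v)$. Here $r_e$ is continuous and is the density of $(Z_u,Z_v)$ with respect to $\mu_u\otimes\mu_v$. At leaf $s$ we observe either $X_s=Z_s$, or a conditionally independent draw $X_s$ from an unknown STP density $q_s(x\mid Z_s)$. The dominating measure of $q_s$ has infinite support in $\mathbb R$.

Gaussian measurement error and Poisson counts are examples of such noise.

**(A2)** There are a constant $M>0$ and positive numbers $\Theta_k=o(k^2)$ with the following properties. For every edge $e$ and endpoint $v$ there is an increasing homeomorphism $\varphi_{ve}:I_v\to[0,1]$ with

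$$\iint-\log|\varphi_{ve}(z)-\varphi_{ve}(z')|\,d\mu_v(z)\,d\mu_v(z')\le M.$$

Put $\Delta_{ve}(x)=\prod_{i<j}(\varphi_{ve}(x_j)-\varphi_{ve}(x_i))$. For every edge $e=uv$ and $k\ge1$ there is a number $\ell_e(k)$ such that, for all increasing tuples $x,y$,

$$
1\le\frac{r_e^{[k]}(x,y)}{e^{-\ell_e(k)}\,\Delta_{ue}(x)\,\Delta_{ve}(y)}\le e^{\Theta_k}. \tag{3}
$$

For $k=1$, (3) is the familiar requirement that transition densities be bounded above and below. The coordinates $\varphi_{ve}$ are unknown and may differ among the edges at a node. Two nonparametric families satisfy the assumption.

**Example 1 (General diffusion model).** Root the tree at an internal node, whose variable has a density on $[0,1]$ bounded above and away from zero. Along edge $e$, run

$$dZ=b_e(t,Z)\,dt+a_e(t,Z)\,dW,\qquad 0\le t\le T_e,$$

with reflection at $0$ and $1$. Here $T_e>0$, the coefficients are smooth, $a_e>0$, and $b_e=\partial_za_e=0$ at $z\in\{0,1\}$. These are the boundary conditions used by Nickl and Söhl (2017).

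**Example 2 (Exponential family trees).** All variables lie in $[0,1]$, and the joint Lebesgue density is proportional to

$$\exp\Big\{\sum_{e=uv}\theta_e\varphi_{ue}(z_u)\varphi_{ve}(z_v)+\sum_vc_v(z_v)\Big\}.$$

Here $\theta_e>0$, the $c_v$ are bounded, and the $\varphi_{ve}$ are increasing bi-Lipschitz bijections of $[0,1]$. This is a latent version, with unknown sufficient statistics, of the models of Yang et al. (2018).

Call a Markov kernel *injective* if it maps no nonzero finite signed measure to zero.

**Proposition 1.** *Both examples satisfy the conditions on $(Z_v)$ in (A1), and satisfy (A2) with $\Theta_k=Mk$. Their edge kernels are injective in both directions. Moreover,*

$$\ell_e(k)=\tfrac13\tau_ek^3+O(k^2)\ \text{ in Example 1},\qquad \ell_e(k)=\tfrac12k^2\log k+O(k^2)\ \text{ in Example 2}.$$

*The constants do not depend on the tree. In Example 1 they depend only on bounds for the root density, $T_e$, $1/T_e$, $1/a_e$ and the $C^2$ norms of the coefficients. In Example 2 they depend only on bounds for $\theta_e$, $1/\theta_e$, $c_v$ and the bi-Lipschitz constants.*

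The proof is in Appendix A.

## 3 Overview of the Technique

The product of the top $k$ singular values of an operator is the norm of its $k$th exterior power. For an integral operator, that power has the $k\times k$ minors as its kernel. Because the Gaussian reproducing kernel is STP, pointwise bounds on minors pass to pseudo-determinants.

By (3), the exterior power of an edge is close to a positive kernel of rank one. As in Birkhoff (1957), such a kernel nearly forgets the shape of a positive input. The negative log pseudo-determinant of a path therefore splits into edge terms $\ell_e(k)$ and node terms of size $O(k^2)$. The node terms measure the failure of multiplicativity.

The key step is that the edge terms always dominate. A determinant identity shows that (3) by itself forces $\ell_e(k)/k^2\to\infty$. The same decay controls the error of finite rank inference. For identification, we read a ratio of observable determinants as an expectation over $k$ repelling hidden points, whose empirical law has a known limit.

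## 4 Minors and Kernel Embeddings

Let $K(x,x')=\exp(-(x-x')^2/2\omega^2)$ with any bandwidth $\omega>0$, and let $\mathcal F$ be its reproducing kernel Hilbert space. For leaves $s,t$, put $\mathcal C_{st}=\mathbb E[K(X_s,\cdot)\otimes K(X_t,\cdot)]$. Its singular values $\sigma_i$ are at most one. Define

$$
\delta_k(s,t)=-\sum_{i=1}^k\log\sigma_i(\mathcal C_{st}),\qquad d_k(s,t)=\delta_k(s,t)-\tfrac12\delta_k(s,s)-\tfrac12\delta_k(t,t).
$$

The second quantity is the distance of Song et al. (2014).

### 4.1 From minors to pseudo-determinants

For $s\ne t$, let $r_{st}$ be the composition of the edge kernels along the path from $s$ to $t$. Put $m_s(z)=\mathbb E[K(X_s,\cdot)\mid Z_s=z]$ and

$$\mathbf m_s(x)=m_s(x_1)\wedge\dots\wedge m_s(x_k)\in\textstyle\bigwedge^k\mathcal F.$$

For a bounded positive function $F$ on increasing tuples, set $N_s(F)=\|\int F\,\mathbf m_s\,d\mu_s^k\|$.

**Lemma 2.** *Assume (A1), and let $F,G$ be bounded and positive. Then $N_s(F)>0$. If $F(x)G(y)\le r_{st}^{[k]}(x,y)\le cF(x)G(y)$ for all $x,y$, then*

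$$N_s(F)N_t(G)\le e^{-\delta_k(s,t)}\le c\,N_s(F)N_t(G).$$

*Proof.* The kernel $\langle m_s(z),m_s(z')\rangle$ is either $K$, or $K$ composed on both sides with $q_s$. It is therefore STP, so $\langle\mathbf m_s(x),\mathbf m_s(x')\rangle>0$. This gives $N_s(F)>0$.

For a bounded kernel $R\ge0$, define the Hilbert–Schmidt operator

$$A_R=\iint R(x,y)\,\mathbf m_s(x)\otimes\mathbf m_t(y)\,d\mu_s^k\,d\mu_t^k.$$

The trace of $(A_RA_R^*)^j$ is an integral of a product of values of $R$ and positive inner products, so it is increasing in $R$. Taking $2j$th roots and letting $j\to\infty$ shows that $\|A_R\|$ is increasing in $R$.

By (2), the choice $R=r_{st}^{[k]}$ gives $A_R=\bigwedge^k\mathcal C_{st}$, whose norm is $e^{-\delta_k(s,t)}$. The choice $R=F\otimes G$ gives norm $N_s(F)N_t(G)$. □

### 4.2 Automatic decay of minors

**Lemma 3.** *Assume (A1) and (A2). Put $\kappa_j=\log(j^2/(2\Theta_j))$ and $\Lambda_k=-k\Theta_1+\sum_{j=1}^{k-1}(k-j)\kappa_j$. For every edge,*

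$$
\ell_e(k)\ge\Lambda_k,\qquad \ell_e(k+1)-\ell_e(k)\ge-\Theta_1-\Theta_k+\sum_{j=1}^k\kappa_j. \tag{4}
$$

*Moreover, $\Lambda_k/k^2\to\infty$.*

*Proof.* Use the coordinates $\varphi_{ue},\varphi_{ve}$, so that $r=r_e$ is a kernel on $[0,1]^2$. Fix $k$ and take a large integer $N$. Consider the contiguous minors on a grid,

$$D_j(a,b)=\det\Big[r\Big(\frac{a+i}N,\frac{b+l}N\Big)\Big]_{0\le i,l<j},\qquad D_0=1.$$

The Vandermonde product of $j$ consecutive grid points is $V_j=\prod_{l<j}l!/N^l$, so $V_{j+1}V_{j-1}/V_j^2=j/N$. Put $\rho_j=\log(D_j/V_j^2)$. Then $\rho_0=0$, and (3) gives

$$-\ell_e(j)\le\rho_j(a,b)\le-\ell_e(j)+\Theta_j. \tag{5}$$

The Desnanot–Jacobi identity states that

$$D_{j+1}(a,b)D_{j-1}(a+1,b+1)=D_j(a,b)D_j(a+1,b+1)-D_j(a+1,b)D_j(a,b+1).$$

Let $Q_j(a,b)\in(0,1)$ be the left side divided by the first product on the right. Then

$$Q_j\le-\log(1-Q_j)=\rho_j(a,b)+\rho_j(a+1,b+1)-\rho_j(a+1,b)-\rho_j(a,b+1).$$

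For $1\le j\le k$, sum this over $0\le a,b<N-k$. The right side telescopes to four corner terms, so by (5) the sum is at most $2\Theta_j$. By Jensen's inequality, the average of $\log Q_j$ is at most $\log(2\Theta_j/(N-k)^2)$. On the other hand,

$$\log Q_j=2\log(j/N)+\rho_{j+1}(a,b)+\rho_{j-1}(a+1,b+1)-\rho_j(a,b)-\rho_j(a+1,b+1).$$

By (5), shifting $(a,b)$ by $(1,1)$ changes the average of any $\rho_j$ by $O(1/N)$. Let $N\to\infty$ along a subsequence on which the averages of $\rho_0,\dots,\rho_{k+1}$ converge, with limits $\bar\rho_j$. We obtain

$$\bar\rho_{j+1}-2\bar\rho_j+\bar\rho_{j-1}\le-\kappa_j,\qquad 1\le j\le k.$$

Since $r$ integrates to one, $\ell_e(1)\ge0$ and so $\bar\rho_1\le\Theta_1$. Summing once gives $\bar\rho_{j+1}-\bar\rho_j\le\Theta_1-\sum_{i\le j}\kappa_i$. Summing again gives $\bar\rho_k\le-\Lambda_k$. The limits $\bar\rho_j$ also satisfy (5), which yields (4). The last claim holds because $\kappa_j\to\infty$. □

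## 5 Inference on Latent Trees

In this section the tree is known. We want to compute $\mathbb E\prod_sw_s(X_s)$ for bounded nonnegative functions $w_s$. Probabilities of product events and expected kernel density estimates have this form. Conditional queries are ratios of two such quantities.

We use a variant of the observable representation of Parikh et al. (2011) and Song et al. (2014), with fixed test functions in place of singular vectors. Choose any points $\xi_1<\dots<\xi_k$ and put $f(x)=(K(\xi_i,x))_{i\le k}$. For neighbors $u,v$, choose a leaf $t(u,v)$ on the $v$ side of their edge, and write $f_{uv}=f(X_{t(u,v)})$. Define:

- for an internal node $u$, the third order tensor $\mathbb E\big[\bigotimes_{v\sim u}f_{uv}\big]$;
- for a leaf $s$ with neighbor $v$, the vector $\mathbb E[w_s(X_s)f_{sv}]$;
- for an edge $uv$, the matrix $\Sigma_{uv}=\mathbb E[f_{vu}f_{uv}^\top]$.

Let $B_k(w)$ be the contraction of the node tensors in which index $j$ of $f_{uv}$ is joined to index $i$ of $f_{vu}$ with weight $(\Sigma_{uv}^{-1})_{ji}$. Message passing computes it in $O(pk^3)$ operations.

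**Theorem 4.** *Assume (A1), and (A2) with $\Theta_k=Mk$. Every $\Sigma_{uv}$ is invertible. If $\epsilon_k:=e^{3M}(2Me^{2M})^k/k!<1$, then for all bounded nonnegative $w_s$,*

$$(1-\epsilon_k)^{2p-3}\,\mathbb E\prod_sw_s(X_s)\le B_k(w)\le(1+\epsilon_k)^{2p-3}\,\mathbb E\prod_sw_s(X_s).$$

*Proof.* Fix an edge $e=uv$. Put $F(x)=\mathbb E[f_{vu}\mid Z_u=x]$ and $G(y)=\mathbb E[f_{uv}\mid Z_v=y]$. These arise by composing STP kernels. Hence $\mathbf F(x')=\det[F_i(x'_j)]$ and $\mathbf G(y')=\det[G_i(y'_j)]$ are positive on increasing tuples. By (2),

$$\det\Sigma_{uv}=\iint\mathbf F(x')\,\mathbf G(y')\,r_e^{[k]}(x',y')\,d\mu_u^k\,d\mu_v^k>0.$$

Define the rank $k$ kernel

$$\tilde r_e(x,y)=\mathbb E[f_{uv}\mid Z_u=x]^\top\,\Sigma_{uv}^{-1}\,\mathbb E[f_{vu}\mid Z_v=y].$$

As in cross approximation (Bebendorf, 2000), $r_e-\tilde r_e$ is a Schur complement. Expanding the corresponding bordered determinant by multilinearity gives

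$$\big(r_e-\tilde r_e\big)(x,y)\,\det\Sigma_{uv}=\iint\mathbf F(x')\,\mathbf G(y')\,r_e^{[k+1]}\big((x',x),(y',y)\big)\,d\mu_u^k\,d\mu_v^k,$$

where the enlarged tuples need not be increasing. Adding a point cannot increase the absolute value of a Vandermonde product on $[0,1]$. So (3) and (4) give

$$|r_e-\tilde r_e|\le e^{\Theta_{k+1}+\ell_e(k)-\ell_e(k+1)}\le e^{2M(k+1)}(2M)^k/k!.$$

The case $k=1$ of (3) gives $r_e\ge e^{-M}$. Therefore $|\tilde r_e/r_e-1|\le\epsilon_k$.

By conditional independence, the tensor at a node $u$ is the $\mu_u$-integral of the tensor product of the conditional expectations given $Z_u$. Consequently

$$B_k(w)=\int\prod_e\tilde r_e\ \prod_s\mathbb E[w_s(X_s)\mid Z_s=z_s]\ \prod_vd\mu_v.$$

With $r_e$ in place of $\tilde r_e$, this integral is the true expectation. The tree has $2p-3$ edges, and the result follows. □

Thus, for fixed $M$, rank $k=O(\log(p/\epsilon)/\log\log(p/\epsilon))$ gives relative error $\epsilon$ for all queries at once, however rare the evidence. This is a statement about population moments. For fixed $k$ and $w$, the plug-in estimate of $B_k(w)$ is $\sqrt n$-consistent by the delta method.

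## 6 Parameter Identification

We keep the tree fixed and recover the hidden variables themselves. Only this section needs the following assumption.

**(A3)** At every internal node $v$, the three coordinates $\varphi_{ve}$ equal one function $\varphi_v$, and $U_v=\varphi_v(Z_v)$ has a density bounded away from zero.

In Example 1, (A3) holds if the three diffusion coefficients meeting at each node are proportional there as functions of $z$; see (10). This includes coefficients that vary continuously along the tree, with no further restriction on the drifts. In Example 2, (A3) holds if each node has a single sufficient statistic.

Let $\nu(dz)=dz/(\pi\sqrt{z(1-z)})$ be the arcsine law on $[0,1]$.

**Theorem 5.** *Assume (A1)–(A3). Let $s,t$ be leaves in two different branches at $v$. Let $w$ be a function of the observations in the third branch, with values in $[1/2,3/2]$. With $f$ as in Section 5,*

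$$
\lim_{k\to\infty}\frac1k\log\frac{\det\mathbb E[w\,f(X_s)f(X_t)^\top]}{\det\mathbb E[f(X_s)f(X_t)^\top]}=\int\log\mathbb E[w\mid U_v=z]\,d\nu(z). \tag{6}
$$

*Among models satisfying (A1)–(A3), the observed law determines the conditional law of the observations in each branch given $U_v=z$. Among those whose edge and noise kernels are also injective, it determines the joint law of all the $U_v$ and all the observations.*

Formula (6) is a limit theorem of Szegő type. The concentration step in its proof is the standard one for log-gases (Ben Arous and Guionnet, 1997).

*Proof.* Work in the coordinate $U_v$, with law $\mu$ and ordinary Vandermonde product $\Delta$. For a bounded function $u$ of the observations in the third branch, write $\tilde u(z)=\mathbb E[u\mid U_v=z]$. This function is continuous because the edge kernels are.

By (2), the ratio in (6) equals $\int\prod_i\tilde w(z_i)\,dQ_k$. Here $Q_k$ is the probability measure proportional to $\det[F_i(z_j)]\det[G_i(z_j)]\,d\mu^k$, and $F,G$ are the conditional expectations of $f(X_s),f(X_t)$ given $U_v$. Apply (3) to the first edges on the paths from $v$ to $s$ and to $t$. Each determinant is then proportional to $\Delta(z)$ up to a factor in $[1,e^{\Theta_k}]$. Hence $Q_k\le e^{2\Theta_k}P_k$, where $P_k\propto\Delta^2\,d\mu^k$. We extend both laws symmetrically to $[0,1]^k$.

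The energy $I(\pi)=-\iint\log|x-y|\,d\pi\,d\pi$ has $\nu$ as its unique minimizer among probability measures on $[0,1]$ (Saff and Totik, 1997). Fix $\epsilon>0$, and let $A$ be the weakly compact set of $\pi$ with $|\int\log\tilde w\,d(\pi-\nu)|\ge\epsilon$. Let $I_N$ be the energy with its kernel truncated at height $N$. The $I_N$ are continuous and increase to $I$. By compactness, $I_N\ge I(\nu)+c$ on $A$ for some $N$ and $c>0$. So if the empirical law of $z$ lies in $A$,

$$\Delta(z)^2\le\exp\{-k^2(I(\nu)+c)+kN\}.$$

Jensen's inequality under $\nu^k$ gives

$$\int_{[0,1]^k}\Delta^2\,d\mu^k\ge\exp\{-k(k-1)I(\nu)-k\,\mathrm{KL}(\nu\|\mu)\},$$

and the divergence is finite by (A3). Under $Q_k$, the empirical law therefore lies in $A$ with probability at most $e^{-ck^2+o(k^2)}$. Since $2^{-k}\le\prod_i\tilde w(z_i)\le2^k$ and $\epsilon$ is arbitrary, (6) follows.

Take $w=1+\theta u$ with $\theta$ small, and expand (6) in powers of $\theta$. This determines all moments of $\tilde u$ under $\nu$, and hence its law, for every bounded $u$.

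Let $u_0=\arctan X_l$ for a leaf $l$ in the third branch. Strict total positivity of order two makes $\tilde u_0$ strictly increasing. Its law under $\nu$ therefore determines it as a function. Applying the previous paragraph to all linear combinations of $u_0$ and $u$ determines the joint law of $(\tilde u_0,\tilde u)$. This determines $\tilde u$ almost everywhere, and then everywhere by continuity.

Finally, suppose the kernels are injective. The kernel from $U_v$ to $X_l$ is now known and is injective, so the law of $X_l$ determines the law of $U_v$. For an internal neighbor $v'$ of $v$, choose $l$ on the $v$ side of their edge. The known law of $X_l$ given $U_{v'}=z$ then determines the law of $U_v$ given $U_{v'}=z$. The Markov property completes the proof. □

## 7 Structure Learning

We now drop (A3) and treat the tree as unknown.

### 7.1 Tree metric for continuous hidden variables

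Put $M_1=M+1$. For two edges $e,e'$ at an internal node $v$, define

$$o_v(e,e')=-\log\int\Delta_{ve}\Delta_{ve'}\,d\mu_v^k.$$

The integrand is at most one. By symmetrization, Jensen's inequality and (A2), the integral is at least $e^{-Mk(k-1)}/k!$. Hence

$$0\le o_v(e,e')\le M_1k^2. \tag{7}$$

For a leaf $s$ with edge $e$, let $\alpha_s(k)=-\log N_s(\Delta_{se})$. This is finite by Lemma 2, and nonnegative because $\|\mathbf m_s\|\le1$. Finally, put

$$\Gamma_k=\Lambda_k-3\Theta_k-M_1k^2.$$

By Lemma 3, $\Gamma_k\to\infty$. The sequence $\Gamma_k$ depends only on $M$ and $(\Theta_j)$.

**Theorem 6 (Tree metric).** *Assume (A1) and (A2).*

*(a) If the path between leaves $s\ne t$ has $h$ edges, then*

$$\Big|\delta_k(s,t)-\alpha_s(k)-\alpha_t(k)-\sum_{e\in\mathrm{Path}(s,t)}\ell_e(k)\Big|\le h\,(M_1k^2+\Theta_k).$$

*(b) If $\Gamma_k>0$, then for every quartet with topology $ab|cd$, whatever the lengths of its paths,*

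$$d_k(a,c)+d_k(b,d)-d_k(a,b)-d_k(c,d)\ge2\Gamma_k.$$

*In particular, the pairwise laws of the observations determine $\mathcal T$.*

*(c) In Example 1 with $X_s=Z_s$, for leaves $s\neq t$,*

$$3d_k(s,t)/k^3=\sum_{e\in\mathrm{Path}(s,t)}\tau_e+O(h\log k/k).$$

*Proof.* (a) By (2), $r_{st}^{[k]}$ is the composition of the kernels $r_e^{[k]}$ along the path. Replace each of them by its two bounds in (3). The integral at each intermediate node then gives a factor $e^{-o_v}$. Lemma 2 yields

$$
\delta_k(s,t)=\alpha_s(k)+\alpha_t(k)+\sum_e\ell_e(k)+\sum_vo_v-E_{st},\qquad0\le E_{st}\le h\Theta_k. \tag{8}
$$

Now apply (7).

(b) Let the central path of the quartet run from $u$ to $v$ and have $m\ge1$ edges, with $a,b$ attached at $u$. Let $e_a$ be the edge at $u$ that leads toward $a$. On the path from $a$ to $u$, apply (3) only to this edge. All the other minors are positive, so

$$F_a(x)\Delta_{ue_a}(z)\le r_{au}^{[k]}(x,z)\le e^{\Theta_k}F_a(x)\Delta_{ue_a}(z)$$

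for a bounded positive function $F_a$. Put $\beta_a=-\log N_a(F_a)$, and define $\beta_b,\beta_c,\beta_d$ in the same way. Apply (3) also to the central edges. Lemma 2, Lemma 3 and (7) give

$$\delta_k(a,b)\le\beta_a+\beta_b+M_1k^2,\qquad\delta_k(a,c)\ge\beta_a+\beta_c+m\Lambda_k-(m+2)\Theta_k.$$

The same bounds hold for $(c,d)$ and $(b,d)$ respectively. All leaf terms cancel in the four-point difference. That difference is therefore at least

$$2\{m(\Lambda_k-\Theta_k)-2\Theta_k-M_1k^2\}\ge2\Gamma_k.$$

Two models with the same pairwise laws thus have the same quartets, as one sees by taking $k$ large enough for both. Hence they have the same tree.

(c) By (a) and Proposition 1, it suffices to show that $\alpha_s(k)$ and $\delta_k(s,s)$ are $O(k^2\log k)$. Formula (12) in Appendix A gives $K^{[k]}(x,y)\ge e^{-O(k^2\log k)}\Delta(x)\Delta(y)$ on $[0,1]$. The density of $\mu_s$ is bounded, so the argument for (7) gives

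$$e^{-2\alpha_s(k)}=\iint\Delta_{se}(x)K^{[k]}(x,y)\Delta_{se}(y)\,d\mu_s^k\,d\mu_s^k\ge e^{-O(k^2\log k)}.$$

The operator $\mathcal C_{ss}$ has the same nonzero eigenvalues as the integral operator $K$ on $L^2(\mu_s)$. So $e^{-\delta_k(s,s)}$ is the norm of the integral operator $K^{[k]}$. Testing it on $\Delta_{se}$, whose $L^2$ norm is at most one, gives $0\le\delta_k(s,s)\le2\alpha_s(k)$. □

### 7.2 Structure learning algorithm

Given $n$ independent observations, let $\widehat{\mathcal C}_{st}$ be the empirical covariance operator. Its singular values are computed from Gram matrices. Let $\widehat\delta_k$ and $\widehat d_k$ be the plug-in distances.

The *depth* $g$ of the tree is the least integer such that each branch at each internal node contains a leaf within $g$ edges of that node. Always $g\le1+\log_2p$. A caterpillar, which is the tree of a hidden Markov model, has $g=2$.

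We use two published results.

- Neighbor joining (Saitou and Nei, 1987) returns $\mathcal T$ if its input differs from a tree metric on $\mathcal T$, in the maximum norm, by less than half the shortest edge (Atteson, 1999).
- Suppose a set of correct quartet topologies includes every quartet whose leaves are pairwise within $2g+3$ edges. Then the dyadic closure method recovers $\mathcal T$ from this set in time polynomial in $p$ (Erdős et al., 1999).

The following algorithm discards unreliable pairs, in the spirit of the spectral quartet test of Anandkumar et al. (2011).

**Algorithm 1.** *Input:* the sample, an order $k$, and a failure probability $\eta\in(0,1)$.

1. Set $\varepsilon=\big(1+\sqrt{2\log(p^2/\eta)}\big)/\sqrt n$.
2. Call a pair $s,t$ reliable if $\sigma_k(\widehat{\mathcal C}_{st})\ge10k\varepsilon$.
3. For each quartet whose six pairs are reliable, record the split $ab|cd$ that minimizes $\widehat\delta_k(a,b)+\widehat\delta_k(c,d)$.
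4. Apply the dyadic closure method to the recorded splits.

**Theorem 7 (Structure recovery).** *Assume (A1) and (A2).*

*(a) For each fixed model and every sufficiently large fixed $k$, neighbor joining on $\widehat d_k$ returns $\mathcal T$ with probability tending to one as $n\to\infty$.*

*(b) Fix any $k$ with $\Gamma_k\ge1$, and let $L$ be an upper bound for all $\ell_e(k)$ and $\alpha_s(k)$. Algorithm 1 runs in time polynomial in $n$ and $p$. It returns $\mathcal T$ with probability at least $1-\eta$ if*

$$
n\ge605\,k^2\exp\{(4g+10)(L+M_1k^2)\}\,\log(p^2/\eta). \tag{9}
$$

Part (a) shows that the structure estimator of Song et al. (2014) is consistent in our setting without modification. For part (b), consider either example with exactly observed leaves and the uniform bounds listed in Proposition 1. Then $k$ and $L$ can be chosen independently of the tree; the bound on $\alpha_s$ is the one in the proof of Theorem 6(c). So (9) is polynomial in $p$ for every tree, and logarithmic in $p$ at bounded depth.

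*Proof.* We have $\mathbb E\|\widehat{\mathcal C}_{st}-\mathcal C_{st}\|_{HS}\le n^{-1/2}$. Changing one observation changes this norm by at most $2/n$. By McDiarmid's inequality and a union bound, all these norms are at most $\varepsilon$ with probability at least $1-\eta$. On this event every singular value is estimated to within $\varepsilon$.

(a) Adding terms $c_s+c_t$ to the distances between distinct nodes shifts the selection criterion of neighbor joining by a constant. The distance update preserves this form of perturbation. So we may replace $d_k$ by $\delta_k(s,t)-\alpha_s(k)-\alpha_t(k)$, and likewise for the estimates. By Theorem 6(a), this is within $p(M_1k^2+\Theta_k)$ of a tree metric whose edges have length at least $\Lambda_k$. For large $k$, the discrepancy is less than $\Lambda_k/2$. Since $\widehat\delta_k\to\delta_k$ in probability, Atteson's theorem applies.

(b) Work on the event above. For a reliable pair, each of the top $k$ log singular values has error at most $-\log(1-1/(10k))\le1/(9k)$. Hence $|\widehat\delta_k-\delta_k|\le1/9$. By Theorem 6(b), the true split wins by at least $2$ in the population. Every recorded split is therefore correct.

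If $s,t$ are within $2g+3$ edges, then (7), (8) and $\sigma_i\le1$ give

$$\sigma_k(\mathcal C_{st})\ge e^{-\delta_k(s,t)}\ge\gamma:=\exp\{-(2g+5)(L+M_1k^2)\}.$$

Since $p\ge4$, we have $n\varepsilon^2\le5\log(p^2/\eta)$. So (9) implies $11k\varepsilon\le\gamma$, and all such pairs are reliable. The dyadic closure method then returns $\mathcal T$. □

### 7.3 The tolerance $o(k^2)$ cannot be relaxed

Strict total positivity alone does not make the pseudo-determinant work.

**Proposition 8.** *There is a four-leaf model that satisfies (A1), and satisfies (A2) except that $\Theta_k=O(k^2)$, for which the four-point test on $d_k$ selects a wrong tree for every $k\ge3$.*

*Proof.* Let $\varphi$ be the piecewise linear bijection of $[0,1]$ with slope $2-\epsilon$ on the left half and slope $\epsilon$ on the right half. Let $\psi$ have these slopes in the opposite order. Observe the leaves exactly, and take the joint density on $[0,1]^6$ proportional to

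$$\frac{\exp\{z_1\varphi(z_u)+z_2\psi(z_u)+z_3\varphi(z_v)+z_4\psi(z_v)\}}{1-z_uz_v/2}.$$

The topology is $12|34$. Below, $C$ and the implied constants do not depend on $\epsilon\in(0,1)$.

The marginal densities lie in $[1/C,C]$. So do the one-variable factors relating each $r_e$ to its factor in this density. By (12), the pendant edges satisfy (3) with tolerance $O(k)$. Cauchy's identity

$$\det\Big[\frac1{1-x_iy_j/2}\Big]=\frac{2^{-k(k-1)/2}\Delta(x)\Delta(y)}{\prod_{i,j}(1-x_iy_j/2)}$$

gives (3) on the central edge, with identity coordinates and with $\Theta_k$ and $|\ell_e(k)|$ at most $Ck^2$. The logarithmic integrals in (A2) are finite.

Restricting the integral to the steep half shows that $o\le Ck^2$ between a pendant edge and the central edge. Now consider two pendant edges at the same node. Each pair of points in the same half contributes a factor at most $\epsilon$. For $k\ge3$ there are at least $k(k-2)/4\ge k^2/12$ such pairs, so $o\ge(k^2/12)\log(1/\epsilon)$.

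The derivation of (8) did not use $\Theta_k=o(k^2)$. It gives

$$d_k(1,3)+d_k(2,4)-d_k(1,2)-d_k(3,4)\le Ck^2-(k^2/6)\log(1/\epsilon).$$

This is negative for all $k\ge3$ once $\epsilon$ is small. □

### 7.4 Multivariate hidden variables

In higher dimension we do not have total positivity, but the limiting tree metric survives for gradient drifts. Let $\mathbb M$ be a closed connected Riemannian manifold, and let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A=-\nabla^2$.

Give the root a smooth positive density. On edge $e$, run for time $T_e>0$ the diffusion with generator $\nabla^2+\nabla V_e(t,\cdot)\cdot\nabla$, where $V_e$ is smooth and unknown. Observe the leaves exactly, and take as reproducing kernel the heat kernel of $e^{-2\omega A}$, with $\omega>0$.

**Theorem 9.** *In this model, for leaves $s\ne t$,*

$$\lim_{k\to\infty}\frac{d_k(s,t)}{\lambda_1+\dots+\lambda_k}=\sum_{e\in\mathrm{Path}(s,t)}T_e.$$

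*For each fixed model, neighbor joining on $\widehat d_k$ is consistent for every sufficiently large fixed $k$.*

*Proof.* We use the Dirichlet quotient method (Agmon and Nirenberg, 1967). The singular values of $\mathcal C_{st}$ are those of $S=e^{-\omega A}Pe^{-\omega A}$ on $L^2(\mathbb M)$, where $P$ has the joint density of the two leaves as its kernel.

Writing a density as $e^{V_e/2}u$ turns the forward equation on an edge into $u'=-Au+Wu$, with $W$ smooth. The adjoint evolution has the same form, with time reversed. Thus $S$ is a succession of such evolutions, of total duration $H=2\omega+\sum_eT_e$. They are separated by finitely many multiplications by smooth positive functions $e^{\phi}$.

Spread each multiplication over the last $\epsilon$ units of the preceding evolution. That is, replace $u$ by $e^{\chi\phi}u$, where $\chi$ rises linearly from $0$ to $1$. Then $S$ is exactly the time $H$ solution map of $u'=-Au+Bu$. Outside a set $J$ of times with $|J|\le C\epsilon$, we have $Bu=Wu$. On $J$,

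$$Bu=-2\chi\nabla\phi\cdot\nabla u+\big(W+\chi^2|\nabla\phi|^2-\chi\nabla^2\phi+\phi/\epsilon\big)u.$$

Put $R=\langle Au,u\rangle/\|u\|^2$. As long as $u\ne0$,

$$R'=\frac{-2\|(A-R)u\|^2+2\langle Bu,(A-R)u\rangle}{\|u\|^2}\le\frac{\|Bu\|^2}{2\|u\|^2}\le C+C\,\mathbf 1_J\,(R+\epsilon^{-2}).$$

Gronwall's inequality gives $R(t_2)\le e^{C\epsilon}(R(t_1)+C/\epsilon)$ for $t_1<t_2$. Integration by parts gives $|\langle Bu,u\rangle|\le C(1+\mathbf 1_J/\epsilon)\|u\|^2$. Hence

$$\log\|u(t_2)\|-\log\|u(t_1)\|=-\int_{t_1}^{t_2}R+O(1).$$

Take $\epsilon=\lambda_k^{-1/2}$ with $k$ large. If $u(0)\neq0$ lies in the span of the first $k$ eigenfunctions, then $R\le\lambda_k+C\sqrt{\lambda_k}$ throughout, and in particular $u$ never vanishes. If $u(H)\ne0$ is orthogonal to the first $k-1$ eigenfunctions, then $R\ge\lambda_k-C\sqrt{\lambda_k}$ at all earlier positive times. This orthogonality imposes at most $k-1$ linear constraints on $u(0)$. The min-max principle now gives

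$$-\log\sigma_k(\mathcal C_{st})=H\lambda_k+O(\sqrt{\lambda_k}).$$

For $\mathcal C_{ss}$, the operator $P$ is multiplication by the marginal density, and the same argument applies with $H=2\omega$. Summing over the singular values proves the limit. Consistency follows as in Theorem 7(a). □

## 8 Conclusions

The kernel pseudo-determinant does not need finitely many hidden states. For unknown, edge-specific scalar diffusions it converges after normalization to a tree metric, and under uniform bounds a fixed truncation recovers the tree from polynomially many samples. The same estimates on minors give finite rank inference and, under (A3) and injectivity, identification of the hidden process.

Some limits remain. The state spaces are compact, so the unbounded models simulated by Song et al. (2014) are not covered. The order $k$ and the degree of the polynomial in (9) can be large when edges are short, and we do not claim that they are optimal. The multivariate result gives consistency without a rate that is uniform in $p$. We do not know whether (A3) is necessary.

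## A Proof of Proposition 1

### A.1 Diffusions

**Reduction to Brownian motion.** Fix an edge and drop its index. Put $S(t)=\int_0^1dz/a(t,z)$ and

$$
\vartheta(t,z)=\frac{\pi}{S(t)}\int_0^z\frac{dz'}{a(t,z')},\qquad\varphi(t,z)=\frac{1-\cos\vartheta(t,z)}2. \tag{10}
$$

The coordinates at the two ends of the edge will be $\varphi(0,\cdot)$ and $\varphi(T,\cdot)$.

By Itô's formula, $Y=\vartheta(t,Z)$ is a reflecting diffusion on $[0,\pi]$. Its diffusion coefficient is $\pi/S(t)$ and its drift is $\vartheta_t+b\vartheta_z+a^2\vartheta_{zz}/2$. The drift vanishes at both endpoints. After the time change $ds=\pi^2\,dt/(2S(t)^2)$, the process runs for time $\tau$ with generator $\partial_y^2+\beta(s,y)\partial_y$, where $\beta(s,0)=\beta(s,\pi)=0$.

Let $B(s,y)=\frac12\int_0^y\beta(s,y')\,dy'$. Compare $Y$ with the reflecting Brownian motion with generator $\partial_y^2$. By the formulas of Girsanov and Itô, the likelihood ratio of the paths is

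$$\exp\Big\{B(\tau,Y_\tau)-B(0,Y_0)-\int_0^\tau(B_s+B_{yy}+B_y^2)(s,Y_s)\,ds\Big\}.$$

There is no local time term, because $B_y$ vanishes at the endpoints. So the ratio lies in $[e^{-C},e^C]$.

The theorem of Karlin and McGregor (1959) states that a $k\times k$ minor of the transition density is the density for $k$ independent copies to move from $x$ to $y$ without meeting. The minors for $Y$ are therefore within factors $e^{\pm Ck}$ of those of

$$P_\tau(x,y)=\frac1\pi\Big(1+2\sum_{n\ge1}e^{-\tau n^2}\cos nx\cos ny\Big).$$

By continuity of the transition densities, this comparison holds pointwise.

**The Brownian minors.** For integers $0\le n_0<\dots<n_{k-1}$, put $\Psi_n(x)=\det[\cos n_ix_j]$. Write $\Psi$ for the case $n_i=i$. It equals $\pm2^{(k-1)^2}$ times the Vandermonde product of the numbers $(1-\cos x_j)/2$. Let $\chi_n=\Psi_n/\Psi$, which is a polynomial in the $\cos x_j$. The Cauchy–Binet formula gives

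$$
P_\tau^{[k]}(x,y)=\frac{2^{k-1}}{\pi^k}\,e^{-\tau\sum_{i<k}i^2}\,\Psi(x)\Psi(y)\,H_\tau(x,y), \tag{11}
$$

$$H_\tau(x,y)=\sum_nc_n\,e^{-\tau\sum_i(n_i^2-i^2)}\chi_n(x)\chi_n(y).$$

Here $c_n=1$ if $n_0=0$, and $c_n=2$ otherwise. We show that $H_\tau$ is bounded above and away from zero, uniformly in $k$.

The numbers $m_i=n_i-i$ are nondecreasing and form a partition of $m=\sum_im_i$. By the Cauchy–Schwarz inequality and Chebyshev's sum inequality,

$$\sum_i(n_i^2-i^2)=\sum_im_i^2+2\sum_ii\,m_i\ge m^2/k+m(k-1).$$

By Weyl's character formula, $c_n\chi_n(x)$ is the character of the irreducible representation of $O(2k)$ indexed by this partition, evaluated at the rotation with angles $x$. That representation is contained in $(\mathbb C^{2k})^{\otimes m}$ (Fulton and Harris, 1991, Lectures 19 and 24). Hence $|\chi_n|\le(2k)^m$. There are at most $2^m$ partitions of $m$, so

$$|H_\tau-1|\le2\sum_{m\ge1}(8k^2)^m\,e^{-\tau(m^2/k+m(k-1))}.$$

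For all large $k$, this is at most $1/2$.

For each of the finitely many remaining $k$, the same bound shows that $H_\tau$ is continuous on the closed set of nondecreasing tuples, jointly with $\tau>0$. By orthogonality of the $\Psi_n$, the kernels $H_\tau$ form a semigroup with respect to the probability measure $\zeta(dx)=2^{k-1}\pi^{-k}\Psi(x)^2dx$, and they integrate to one in each variable. They are nonnegative by the Karlin–McGregor theorem. They are real analytic on increasing tuples and not identically zero, hence positive almost everywhere. Therefore

$$H_\tau(x,y)=\iint H_{\tau/3}(x,z)H_{\tau/3}(z,z')H_{\tau/3}(z',y)\,\zeta(dz)\zeta(dz')>0$$

on the whole closed set. Compactness gives a positive lower bound, uniformly for $\tau$ in compact subsets of $(0,\infty)$.

**Conclusion.** The case $k=1$ shows that all marginal densities are bounded above and away from zero, uniformly over the tree. Returning to the variable $z$ and dividing by the marginal density changes a minor by a factor $e^{O(k)}$. So (11) gives (3) with $\Theta_k=O(k)$ and $\ell_e(k)=\tau k^3/3+O(k^2)$. The logarithmic integral in (A2) is bounded because $|\varphi(t,z)-\varphi(t,z')|\ge c|z-z'|^2$.

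For injectivity, start the forward or the backward equation from a nonzero finite signed measure. At small positive times the solution is a nonzero $L^2$ function. Backward uniqueness for uniformly parabolic equations with smooth coefficients (Lions and Malgrange, 1960) says that it cannot vanish at a later time.

### A.2 Exponential families

The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that

$$
\det[e^{\theta x_iy_j}]=\Delta(x)\Delta(y)\prod_{j=0}^{k-1}\frac{\theta^j}{j!}\int_{U(k)}e^{\theta\operatorname{tr}(\operatorname{diag}(x)\,U\operatorname{diag}(y)\,U^*)}\,dU, \tag{12}
$$

where $dU$ is the Haar probability measure. For $x,y\in[0,1]^k$ and $\theta>0$, the integral lies in $[1,e^{\theta k}]$.

In Example 2, $r_e(z,z')=A(z)A'(z')\exp\{\theta_e\varphi_{ue}(z)\varphi_{ve}(z')\}$ for positive functions $A,A'$. The kernel $r_e$ integrates to one in each variable. Hence $A$ and $A'$ have continuous versions whose logarithms have oscillation at most $\theta_e$. So (12) gives (3) with $\Theta_k=3\theta_ek$ and $\ell_e(k)=\frac12k^2\log k+O(k^2)$.

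The logarithm of a message passed along $e$ also has oscillation at most $\theta_e$. The marginal densities are therefore uniformly bounded above and away from zero. Together with the bi-Lipschitz condition, this bounds the logarithmic integrals. Injectivity follows from uniqueness of the Laplace transform of a compactly supported signed measure. □
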